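# Learning Efficient Correlated Equilibria with the Least Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borowski, Marden and Shamma showed that agents who see only their own payoffs and a common uniform signal can be made to play, with high probability, the best coarse correlated equilibrium on a prescribed grid. This paper determines how much common randomness the learning of efficient equilibria requires. We give one parameter-free, completely uncoupled rule whose collective strategy converges almost surely to a best equilibrium among those whose Wyner common information is at most the entropy of the signal. No rule that converges to equilibrium does better, even if the agents know the game and observe one another's actions. The result holds for correlated and coarse correlated equilibria, needs no grid, and weakens the interdependence assumption.

## I. Introduction

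In game-theoretic distributed control, a learning rule is judged by what it guarantees and by the resources it consumes. Completely uncoupled rules consume very little, since each agent uses only its own past actions and payoffs. Such rules can nevertheless select efficient pure Nash equilibria [17] and produce empirical frequencies that form an efficient correlated equilibrium [15].

Correct frequencies can come from a deterministic cycle, which an opponent can predict. Borowski, Marden and Shamma [4] therefore required the joint strategy at each time to be an efficient equilibrium, and gave the agents a common signal uniform on $[0,1]$. Their theorem concerns interdependent games and a finite grid of distributions fixed in advance. For any $p<1$ and a sufficiently small experimentation rate, the agents eventually play a best coarse correlated equilibrium *of the grid* with probability above $p$. If the grid contains no equilibrium, they settle on behavior that is not an equilibrium.

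The signal is itself a resource, since it must reach every agent and be kept from opponents. Consider the following game of Chicken.

| | 1 | 2 |
|---|---|---|
| **1** | 4, 4 | 1, 5 |
| **2** | 5, 1 | 0, 0 |

Its efficient correlated equilibrium is uniform on the three cells other than $(2,2)$. Suppose the agents share just one biased coin toss per step. Our results show that they can learn this equilibrium if heads has probability $0.18$. If heads has probability $0.17$, they cannot sustain it even with full knowledge of the game.

We identify the corresponding boundary in general. For a signal of entropy $R$, our rule converges almost surely to a best equilibrium among those with common information at most $R$, and a converse shows that this is optimal. The agents need not know their number, their indices, the game, or the law of the signal. With the signal of [4], the limit is efficient among all equilibria. With no signal, it is a best mixed Nash equilibrium. A variant of the rule also gives the exact form of guarantee used in [4], with probability tending to one.

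Other work on decentralized equilibrium selection uses different resources. Cigler and Faltings [6] use a finite common signal in channel allocation games. Kiremitci, Donmez and Sayin [12] and Kiremitci and Sayin [13] obtain finite-time guarantees for selecting optimal approximate equilibria, using explicit messages. None of these works determines the common randomness required.

The closest work on that resource is Cuff's [7]. He showed that Wyner's common information [19] governs the time-averaged payoff that two teammates with a rate-limited secret channel can secure in a *known* zero-sum game. Our converse adapts his argument, and our coding step is Wyner's soft covering, in the form developed in [8]. Spending one block's randomness in the next block is familiar from [11], and extracting it by ranking is due to Elias [10]. Communication through payoffs appears in [1], [5], and our broadcast resembles the spread of discontent in [20].

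The new point is that this information-theoretic limit can be attained by *learning*, almost surely, at all large times, and including the boundary case. Two difficulties arise. The agents must explore and communicate forever without visibly leaving equilibrium. They must also settle on one optimizer of a nonconvex problem that they never know exactly.

## II. Background

A finite game has agents $N=\{1,\dots,n\}$, action sets $\mathcal A_i=[m_i]=\{1,\dots,m_i\}$, and utilities $U_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. For $q\in\Delta(\mathcal A)$, define the welfare and the largest deviation gain by

$$W(q)=\frac1n\sum_{i,a}q^aU_i(a),\qquad g(q)=\max_{i,\ \phi\in\Phi_i}\sum_a q^a\big[U_i(\phi(a_i),a_{-i})-U_i(a)\big].$$

Let $\mathrm{Eq}=\{q:g(q)\le0\}$. This is the set of correlated equilibria if $\Phi_i$ consists of all maps $\mathcal A_i\to\mathcal A_i$, and of coarse correlated equilibria if $\Phi_i$ consists of the constant maps. Fix either choice. An equilibrium is *efficient* if it maximizes $W$ on $\mathrm{Eq}$. Logarithms are in base 2, and $\|\cdot\|$ is the $\ell_1$ norm.

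The game is repeated at times $t=1,2,\dots$. Before acting, all agents see a signal $z(t)$. The signals are i.i.d. with a law $\nu$ on $[0,1]$ that is either finitely supported or atomless. Put $R=H(\nu)$ in the first case and $R=\infty$ in the second.

Agent $i$ also has private randomness $\omega_i$, independent across agents and of the signals. A *general rule* has the form

$$a_i(t)=F_{i,t}\big(\omega_i;\ z(1),\dots,z(t);\ a(1),\dots,a(t-1)\big),\tag{1}$$

where $F_{i,t}$ may depend on the game and on $\nu$. Our rule has the completely uncoupled form

$$a_i(t)=F_t\big(m_i,\omega_i;\ z(1),\dots,z(t);\ \{a_i(\tau),U_i(a(\tau))\}_{\tau<t}\big),\tag{2}$$

with the same $F_t$ for all agents, games and signal laws.

The *collective strategy* at time $t$ is

$$q^a(t)=\Pr[a(t)=a\mid a(1),\dots,a(t-1)].\tag{3}$$

This is the forecast of an opponent who knows the game and the rule and has seen all past play, but does not see the signal. Under a deterministic cycle it is always a point mass. As in [4], equilibrium is a property of the collective strategy, and the agents are assumed to follow the rule.

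## III. A learning algorithm that makes optimal use of the signal

### A. Preliminaries

A *decomposition* of $q$ is a finite mixture $q=\sum_w\lambda_wr_w$ in which each $\lambda_w>0$ and each $r_w$ is a product distribution on $\mathcal A$. Its *information* is

$$I=H(q)-\sum_w\lambda_wH(r_w),$$

the mutual information between the index $w$ and the joint action. The *common information* $C(q)$ is the least information of a decomposition of $q$ [19], [14]. It is lower semicontinuous and vanishes exactly on product distributions (Lemma 1). Define

$$v(R)=\max\{W(q):q\in\mathrm{Eq},\ C(q)\le R\},$$

and let $\mathrm{Opt}(R)$ be the set of maximizers. The feasible set is compact and contains the Nash equilibria, so $\mathrm{Opt}(R)$ is never empty. The efficient equilibria form $\mathrm{Opt}(\infty)$. Put

$$R^\star=\min\{C(q):q\in\mathrm{Opt}(\infty)\}.$$

### B. Informal algorithm description

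Period $j=1,2,\dots$ consists of $j$ *blocks* of $j$ steps each. During a period, each agent follows a *plan* that converts the preceding block's signals into baseline actions. Small perturbations of this play implement two phases.

– *Evaluation phase.* Each agent estimates its own utility function. Suppose every agent $i$ independently switches from its baseline to an action $\alpha_i$ with probability $\eta$. Expected payoffs are polynomials in $\eta$, equal to $U_i(\alpha)$ at $\eta=1$. The agents sample only very small $\eta$ and extrapolate. This needs no agreement about the baseline.

– *Exchange phase.* The agents broadcast their estimates by repeating these experiments with deliberate alterations that their neighbors detect.

At the end of the period, each agent computes a new plan from the estimated game and the estimated entropy of the signal.

### C. Formal algorithm description

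Let $d_1=1$, $d_{k+1}=2^{d_k}$ and $\delta_k=2^{-d_k}$. For $0\le l\le k$, put

$$c_{k,l}=\prod_{\substack{0\le l'\le k\\ l'\ne l}}\frac{k^2-l'}{l-l'},\qquad \Lambda_k=\sum_l|c_{k,l}|.$$

By Lagrange interpolation, every polynomial $f$ of degree at most $k$ satisfies

$$f(1)=\sum_lc_{k,l}\,f(l/k^2).\tag{4}$$

In particular $\Lambda_k\ge1$. Let $L_k=k+k^k(d_k+1)$ and $V_k=k^k(1+k^2L_k)$. The *level* $k=k(j)$ of period $j$ is the largest $k\ge1$ with

$$(k+1)V_k\Lambda_k/\delta_k\le j^{1/8}.\tag{5}$$

Thus $k(j)\to\infty$ and $\delta_{k(j)}\ge j^{-1/8}$. In the finitely many periods with no level, all agents play action 1.

Agent $i$ starts without a plan and draws, once, a private seed $\xi_i$ uniform on $(0,1]$. Its *name* at level $k$ is $y_i=\lceil k\xi_i\rceil$. All other private randomization uses fresh coins. Ties are broken by fixed conventions common to all agents.

**Agent dynamics.**

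– *Baseline play.* The *window* of a block in period $j$ is the sequence of $j-1$ signals immediately before it. Different blocks have disjoint windows. The window's *type* is its multiset of values. Let $M$ be the number of distinct orderings of the type, and let $\kappa\in[M]$ be the lexicographic rank of the observed ordering.

A plan consists of a list of action counts, the agent's own position in the list, and a decomposition $\tilde q=\sum_w\lambda_wr_w$ on the corresponding joint action space. An agent with a plan chooses the array $(w_{m,\tau})_{m\in[M],\tau\in[j]}$ that minimizes $\|P-\tilde q^{\otimes j}\|$, where

$$P=\frac1M\sum_{m=1}^M\ \bigotimes_{\tau=1}^j r_{w_{m,\tau}}.\tag{6}$$

At step $\tau$ of the block, it privately draws its baseline action from its own marginal of $r_{w_{\kappa,\tau}}$. An agent without a plan has baseline action 1. Agents play their baseline actions except as described next.

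– *Tests.* In a test, each agent holds a test action $\alpha_i$. For each $l=0,\dots,k$, the test uses $\lfloor\sqrt j\rfloor$ consecutive blocks. At the first step of each of these blocks, agent $i$ plays $\alpha_i$ in place of its baseline action with probability $l/k^2$. Let $\bar u_{i,l}$ be its average payoff over these first steps. Its *reading* is the point of $\delta_k\mathbb Z\cap[0,1]$ nearest to $\sum_lc_{k,l}\bar u_{i,l}$.

A *sweep* consists of one test for each $x\in[k]^k$, in lexicographic order. Write $\pi_i(x)=\min(x_{y_i},m_i)$.

– *Evaluation phase.* The agents perform one sweep with test actions $\pi_i(x)$. Agent $i$ stores the readings as its *reference table* and forms a message of $L_k$ bits. The first $k$ bits give $\min(m_i,k)$ in unary. The remaining bits give the table, with $d_k+1$ bits per entry.

– *Exchange phase.* For each name $y\in[k]$ and each of the $L_k$ bit positions, the agents do the following.

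1. An agent starts *active* if its name is $y$ and that bit of its message is 1.
2. The agents perform $k$ sweeps. Active agents always use test action 1, and inactive agents use $\pi_i(x)$. An inactive agent becomes active at the end of a sweep if some reading differed from its reference entry by more than $2\delta_k$.
3. Each agent records 1 if it is now active, and 0 otherwise.

The two phases use $V_k$ tests, which fit in the period by (5). The remaining blocks contain only baseline play.

**State dynamics.**

At the end of period $j$, each agent lists in increasing order the names whose first $k$ recorded bits are not all zero. It takes the number of ones among those bits as that name's action count. If its own name is not listed with count $m_i$, it has no plan for the next period.

Otherwise it forms an estimated game. Payoffs at a joint action are read from the recorded tables, at the $x$ that has those actions in the listed coordinates and 1 elsewhere. Let $\hat g$ and $\hat W$ refer to this game. Let $\rho_j=(\log M)/j$, with $M$ taken from the first block of the period. Define

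$$\hat F_j=\{q:\hat g(q)\le2\delta_k,\ C(q)\le(1+\delta_k)\rho_j\},$$

$$\hat O_j=\Big\{q\in\hat F_j:\hat W(q)\ge\max_{\hat F_j}\hat W-1/k\Big\}.$$

Both sets are compact. They are nonempty because the estimated game has a Nash equilibrium.

For each list of action counts, fix a space-filling curve, that is, a continuous map $\gamma$ from $[0,1]$ onto the simplex of joint distributions. The *target* is

$$\hat q_j=\gamma(\theta_j),\qquad\theta_j=\min\gamma^{-1}(\hat O_j).$$

Take a decomposition of $\hat q_j$ with information $C(\hat q_j)$. In every component, replace each marginal $p$ by $(1-1/k)p+(1/k)e_1$, where $e_1$ is the point mass on action 1. This *smoothed* decomposition, with the list and the agent's position, is the plan for period $j+1$.

### D. Main result

**Definition 1.** A game is *connected* if, for every nonempty proper $J\subset N$, there are an agent $i\notin J$ and joint actions $a,a'$ that agree outside $J$ and satisfy $U_i(a)\ne U_i(a')$.

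Interdependence, assumed in [4], requires such $i$ and $a'$ for *every* $a$. It is strictly stronger: the $2\times2$ game paying both agents 1 at $(1,1)$ and 0 elsewhere is connected but not interdependent. A related connectivity condition appears in [16].

**Theorem 1.** *In every connected game, and for every finitely supported or atomless signal law, the algorithm satisfies*

$$\Pr\Big[\lim_{t\to\infty}q(t)\text{ exists and belongs to }\mathrm{Opt}(R)\Big]=1.$$

*The empirical frequencies of play converge almost surely to the same limit. If $R\ge R^\star$, the limit is an efficient equilibrium.*

**Theorem 2.** *Consider any finite game, any finitely supported signal law, and any rule of the form (1). Almost surely on the event $\operatorname{dist}(q(t),\mathrm{Eq})\to0$,*

$$\liminf_{t\to\infty}W(q(t))\le v(R).$$

*If $R<R^\star$, then*

$$\Pr\big[\operatorname{dist}(q(t),\mathrm{Opt}(\infty))\to0\big]=0,\qquad\liminf_{t\to\infty}\Pr\big[q(t)\in\mathrm{Opt}(\infty)\big]\le R/R^\star.$$

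Thus, in a connected game, **an efficient equilibrium can be learned if and only if $R\ge R^\star$.**

Connectedness cannot simply be dropped. Let $U_1\equiv0$, and let $U_2$ be the indicator of $a_1=1$ in one game and of $a_1=2$ in another. Under (2), agent 1's play has the same law in both games, so it cannot become efficient in both.

The guarantee in [4] has a different form from Theorem 1. It asserts exact membership with high probability, and its joint strategy is conditioned on the agents' internal states. For a direct comparison, let $q^+(t)$ be the law of $a(t)$ given the seeds and all signals and private coins before time $t$.

**Theorem 3.** *Let the signal be uniform on $[0,1]$. A variant of the algorithm, also of the form (2), satisfies $\operatorname{dist}(q^+(t),\mathrm{Opt}(\infty))\to0$ almost surely in every connected game. If some efficient equilibrium has rational entries, then $q^+(t)$ converges almost surely to an efficient equilibrium $q^\star$, and*

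$$\lim_{t\to\infty}\Pr[q^+(t)=q^\star]=1.$$

The rationality condition holds whenever the payoffs are rational. It also holds whenever any grid of [4] contains an efficient equilibrium, since those grids consist of rational points. All three theorems are proved in the Appendix.

### E. Illustrative example

Return to Chicken, whose payoffs may be divided by 5 to lie in $[0,1]$. Both equilibrium notions reduce to

$$\max(q^{11},q^{22})\le\min(q^{12},q^{21}).$$

The unscaled total payoff is $6+2q^{11}-6q^{22}$. Hence the unique efficient equilibrium has $q^{11}=q^{12}=q^{21}=1/3$.

In any decomposition of it, each component avoids $(2,2)$ and so lies in the first row or the first column. Merge the components lying in the first row, and merge the rest. The two merged components are still products, and by concavity the information does not increase.

Suppose the first component contributes mass $x$ to $(1,1)$. With $H_2$ denoting binary entropy,

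$$\sum_w\lambda_wH(r_w)=\psi(x)+\psi(\tfrac13-x),\qquad\psi(x)=(x+\tfrac13)\,H_2\Big(\frac{x}{x+1/3}\Big).$$

Since $\psi$ is concave, the maximum is at $x=1/6$ and equals $\log3-2/3$. Therefore $R^\star=2/3$ (compare [18]). The claims in the introduction follow from $H_2(0.17)\approx0.658$ and $H_2(0.18)\approx0.680$.

Each merged component has weight at least $1/3$. Strategies that respond only to the current toss of the $0.18$ coin therefore cannot produce this equilibrium, and coding across time is essential.

## IV. Conclusion

In connected games, the entropy needed to learn an efficient equilibrium from payoffs alone equals the entropy needed to sustain one with full information. A single rule attains this threshold and, below it, finds the best equilibrium the signal can support.

The result is asymptotic. Unlike the finite-state rule of [4], our rule uses unbounded memory and heavy computation, and we claim no convergence rate. Theorem 2 bounds the lower limit of welfare, not the time average of a rule that alternates between equilibria forever. Whether simple, fast rules can approach the same threshold remains open.

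## References

[1] Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games Econ. Behav.*, 2012.

[2] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.*, 1962.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[4] H. P. Borowski, J. R. Marden and J. S. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160. See also: Learning to play efficient coarse correlated equilibria. *Dyn. Games Appl.* 9:24–46, 2019.

[5] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[6] L. Cigler and B. Faltings. Decentralized anti-coordination through multi-agent learning. *J. Artif. Intell. Res.*, 2013.

[7] P. Cuff. Communication requirements for generating correlated random variables. *ISIT*, 2008. arXiv:0805.0065, Section VII.

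[8] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

[9] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85:19–56, 1994.

[10] P. Elias. The efficient construction of an unbiased random sequence. *Ann. Math. Statist.*, 1972.

[11] O. Gossner and N. Vieille. How to play with a biased coin? *Games Econ. Behav.*, 2002.

[12] S. T. Kiremitci, A. S. Donmez and M. O. Sayin. Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830.

[13] S. T. Kiremitci and M. O. Sayin. Decentralized optimal equilibrium learning over dynamic networks. arXiv:2609.17601.

[14] W. Liu, G. Xu and B. Chen. The common information of N dependent random variables. arXiv:1010.3613.

[15] J. R. Marden. Selecting efficient correlated equilibria through distributed learning. *Games Econ. Behav.*, 2017.

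[16] A. Menon and J. S. Baras. A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization. *IEEE CDC*, 2013.

[17] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games Econ. Behav.* 75:882–897, 2012.

[18] H. S. Witsenhausen. Values and bounds for the common information of two discrete random variables. *SIAM J. Appl. Math.* 31:313–333, 1976.

[19] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21:163–179, 1975.

[20] H. P. Young. Learning by trial and error. *Games Econ. Behav.*, 2009.

## Appendix

### A. Background: types, definable functions and common information

Besides standard probability inequalities and martingale limit theorems, we use two published facts.

**Fact 1** ([3, Ch. 11]). A sequence of length $L$ over $s$ letters, with empirical distribution $\hat\nu$, has between $(L+1)^{-s}2^{LH(\hat\nu)}$ and $2^{LH(\hat\nu)}$ distinct orderings.

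Call a function *definable* if its graph is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$.

**Fact 2** ([9]). If $f:(0,\infty)\to\mathbb R$ is definable, then there is an integer $D$ such that $f(x)\le\exp_D(x)$ for all large $x$. Here $\exp_D$ is the $D$-fold iterate of $\exp$.

The next lemma is standard.

**Lemma 1.** *The minimum defining $C(q)$ is attained. The function $C$ is lower semicontinuous and definable, and $0\le C\le\log|\mathcal A|$. A decomposition of $q$ has information zero exactly when all its components equal $q$.*

*Proof.* Let $\mathcal K$ be the convex hull of $\{(r,H(r)):r\text{ is a product distribution}\}$. It is compact, and it projects onto $\Delta(\mathcal A)$ because point masses are products. We have

$$C(q)=H(q)-\max\{h:(q,h)\in\mathcal K\}.$$

By compactness, the maximum is attained and is upper semicontinuous in $q$. By Carathéodory's theorem, $|\mathcal A|+1$ components suffice, so $C$ has a first-order description. The remaining assertions follow from $0\le H\le\log|\mathcal A|$ and the strict concavity of $H$. ∎

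### B. Proof of Theorem 1

The proof has four parts:

1. The agents eventually share an accurate estimate of the game.
2. Their targets converge to a point of $\mathrm{Opt}(R)$.
3. Baseline play imitates independent draws from the plan.
4. The collective strategy has the same limit as the targets.

Throughout, $k=k(j)$. For a given block, let $\mathcal B$ be the σ-field generated by the seeds and by the windows and private coins of all earlier blocks. It determines all earlier play, the current plans and the current test actions. The block's own window has not yet been used. That window and the block's coins are therefore independent of $\mathcal B$.

#### Part 1: Estimating the game

**Lemma 2.** *Almost surely, for all large $j$, every reading of every agent $i$ in period $j$ is within $\delta_k$ of $U_i(\alpha)$, where $\alpha$ is the joint test action.*

*Proof.* Take $j$ so large that $k\ge n$, and condition on $\mathcal B$ for the first block of a test. The plans and $\alpha$ are now fixed. Whether or not the plans agree, the baseline joint actions at the first steps of the test's blocks are i.i.d., with some law $\beta$.

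With switching probability $\eta$, agent $i$'s expected payoff at such a step is

$$f_i(\eta)=\sum_{J\subseteq N}\eta^{|J|}(1-\eta)^{n-|J|}\sum_b\beta^b\,U_i(\alpha_J,b_{-J}).$$

This polynomial has degree at most $n$, and $f_i(1)=U_i(\alpha)$.

Suppose $|\bar u_{i,l}-f_i(l/k^2)|\le\delta_k/(2\Lambda_k)$ for all $l$. Then (4) gives an extrapolation error of at most $\delta_k/2$. Clipping to $[0,1]$ does not increase this error, and rounding adds at most $\delta_k/2$.

By (5), $\delta_k/\Lambda_k\ge j^{-1/8}$, and each agent forms at most $j^{1/8}$ averages in the period. Hoeffding's inequality bounds the probability of any failure in period $j$ by

$$2nj^{1/8}\exp\big(-\lfloor\sqrt j\rfloor\,j^{-1/4}/2\big).$$

This is summable, so the Borel–Cantelli lemma applies. ∎

**Lemma 3.** *Almost surely, for all large $j$, all agents finish period $j$ with the same estimated game. It lists them in increasing order of their seeds, with the correct action counts, and its payoffs are within $\delta_k$ of the true payoffs.*

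*Proof.* Let $\Gamma$ be the smallest positive difference between two payoffs of the same agent, or 1 if there is none. Almost surely, for large $j$, the conclusion of Lemma 2 holds, $k\ge\max(n,m_1,\dots,m_n)$, $4\delta_k<\Gamma$, and the names are distinct and ordered like the seeds. Then $x\mapsto\pi(x)$ maps $[k]^k$ onto $\mathcal A$. Moreover, two readings of an agent differ by more than $2\delta_k$ exactly when the underlying payoffs differ.

Consider the exchange of one bit. If nobody starts active, every sweep repeats the reference test actions, and nobody becomes active.

Now suppose the active set $J$ at the start of a sweep is nonempty and proper. Take $i,a,a'$ from Definition 1. At least one of $U_i(a)$ and $U_i(a')$ differs from $U_i(\mathbf 1_J,a_{-J})$. At an $x$ representing that joint action, agent $i$ detects a discrepancy, so the active set grows. Hence, if anyone starts active, everyone is active after $k$ sweeps.

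Every agent thus records the correct message for each name in use, and zeros for the other names. Lemma 2 gives the accuracy of the tables. ∎

#### Part 2: Convergence of the targets

**Lemma 4.** *If $R<\infty$, then almost surely, for all large $j$, every window of period $j$ satisfies $|(\log M)/j-R|\le j^{-1/3}$. If $R=0$, then $M=1$. If $R=\infty$, then $M=(j-1)!$ almost surely.*

*Proof.* Let $\nu$ have finite support. By Hoeffding's inequality, a union bound over the $j$ windows, and Borel–Cantelli, eventually all letter frequencies in all windows are within $j^{-2/5}$ of their probabilities. Entropy is Lipschitz near $\nu$ on the simplex over its support. Fact 1 therefore gives $(\log M)/j=R+O(j^{-2/5})$.

When $R=0$ all signals are equal. When $R=\infty$ they are almost surely distinct. ∎

Fix an outcome on which Lemmas 3 and 4 hold, and label the agents in the order of their seeds.

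**Lemma 5.** *(i) $\mathrm{Opt}(R)\subseteq\hat O_j$ for all large $j$. (ii) Every limit point of a sequence $q_j\in\hat O_j$ lies in $\mathrm{Opt}(R)$. (iii) The targets $\hat q_j$ converge to some $q^\star\in\mathrm{Opt}(R)$.*

*Proof.* For $\delta\ge0$, put

$$F(\delta)=\{q:g(q)\le\delta,\ C(q)\le(1+\delta)R\},\qquad u(\delta)=\max_{F(\delta)}W,$$

omitting the constraint on $C$ if $R=\infty$. These compact sets decrease to $F(0)$ as $\delta\downarrow0$, so $u(\delta)\downarrow u(0)=v(R)$.

If $0<R<\infty$, then Lemma 4 and $\delta_k\ge j^{-1/8}$ give, for large $j$,

$$R\le(1+\delta_k)\rho_j\le(1+2\delta_k)R.\tag{7}$$

This also holds if $R=0$, since then $\rho_j=0$. If $R=\infty$, then $\rho_j\to\infty$, and the constraint on $C$ in $\hat F_j$ is eventually void. Lemma 3 gives $|\hat g-g|\le2\delta_k$ and $|\hat W-W|\le\delta_k$. So in all cases, for large $j$,

$$F(0)\subseteq\hat F_j\subseteq F(4\delta_k).\tag{8}$$

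(i) For $x>0$, define

$$h(x)=\sup\{\delta\in[0,1]:u(\delta)\le u(0)+1/x\}>0.$$

By Lemma 1, the functions $u$ and $1/h$ are definable. By Fact 2, $1/h(2k)\le\exp_D(2k)$ for some fixed $D$ and all large $k$. Since $1/\delta_k$ is a tower of $k$ twos, eventually $4\delta_k<h(2k)$. Hence $u(4\delta_k)\le v(R)+1/(2k)$.

For large $j$ and every $q\in\mathrm{Opt}(R)$, (8) now gives $q\in\hat F_j$ and

$$\max_{\hat F_j}\hat W-\hat W(q)\le\frac1{2k}+2\delta_k\le\frac1k.$$

(ii) By (8), $q_j\in F(4\delta_k)$ and $W(q_j)\ge v(R)-1/k-2\delta_k$. Every limit point therefore lies in $F(0)$ and has welfare at least $v(R)$.

(iii) Let $\theta^\star=\min\gamma^{-1}(\mathrm{Opt}(R))$. By (i), eventually $\theta_j\le\theta^\star$. By (ii) and the continuity of $\gamma$, every limit point of $(\theta_j)$ is at least $\theta^\star$. Hence $\theta_j\to\theta^\star$ and $\hat q_j\to\gamma(\theta^\star)$. ∎

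The limit $q^\star$ may depend on the order of the seeds, so we treat it as a random variable.

#### Part 3: Baseline play

The following is a soft covering bound [19], [8]. We include the proof because the constant must be uniform over decompositions.

**Lemma 6.** *There is a constant $K$, depending only on $|\mathcal A|$, with the following property. Let a decomposition of $\tilde q$ have information $I$, and suppose that*

$$I=0\quad\text{or}\quad\log M\ge jI+2j^{3/4}.\tag{9}$$

*Let $(b_1,\dots,b_j)$ have the minimizing law $P$ in (6), and let $P_\tau$ be the conditional law of $b_\tau$ given $b_1,\dots,b_{\tau-1}$. Then $\mathbb E\|P_\tau-\tilde q\|\le Kj^{-4}$ for every $\tau\le j$.*

*Proof.* If $I=0$, then $P=\tilde q^{\otimes j}$ by Lemma 1. Assume the second alternative in (9).

Draw $(w,a)$ with probability $\lambda_wr_w^a$, and put $\iota=\log(r_w^a/\tilde q^a)$. Then $\mathbb E\iota=I$, and for $x\ge0$,

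$$\Pr[\iota>x]\le\Pr[\tilde q^a<2^{-x}]\le|\mathcal A|2^{-x},\qquad\Pr[\iota<-x]\le2^{-x}.$$

Thus $\mathbb E|\iota-I|^{16}$ is bounded in terms of $|\mathcal A|$ alone. By the Marcinkiewicz–Zygmund inequality, a sum $S$ of $j$ independent copies of $\iota$ satisfies $\mathbb E|S-jI|^{16}\le K_1j^8$, with $K_1$ depending only on $|\mathcal A|$. Markov's inequality gives

$$\epsilon:=\Pr[S>jI+j^{3/4}]\le K_1j^{-4}.$$

Choose the entries of the array independently with law $\lambda$. Write $Q=\tilde q^{\otimes j}$ and $B=2^{jI+j^{3/4}}$. Let $X_m$ be the $m$th product measure in (6). The $X_m$ are i.i.d. with mean $Q$.

For $\mathbf a\in\mathcal A^j$, put $X_m'(\mathbf a)=X_m(\mathbf a)\mathbf 1\{X_m(\mathbf a)\le BQ(\mathbf a)\}$. Let $P'$ be the average of the $X'_m$, and let $P''=P-P'$. The expected total mass of $P''$ is $\epsilon$, so $\mathbb E\|P''-\mathbb EP''\|\le2\epsilon$. Also

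$$\operatorname{Var}P'(\mathbf a)\le\frac{\mathbb E[X_1'(\mathbf a)^2]}{M}\le\frac{B\,Q(\mathbf a)^2}{M}.$$

Taking square roots and summing over $\mathbf a$, we obtain

$$\mathbb E\|P-Q\|\le2\epsilon+\sqrt{B/M}\le2K_1j^{-4}+2^{-j^{3/4}/2}.$$

The minimizing array satisfies the same bound.

For that array, let $P^{(\tau)}$ be the law of the first $\tau$ coordinates. Then

$$\mathbb E\|P_\tau-\tilde q\|=\|P^{(\tau)}-P^{(\tau-1)}\otimes\tilde q\|\le\|P^{(\tau)}-\tilde q^{\otimes\tau}\|+\|P^{(\tau-1)}-\tilde q^{\otimes(\tau-1)}\|\le2\|P-Q\|.\qquad∎$$

Call a block *regular* if all agents hold plans with the same list and decomposition, their positions match the list bijectively with the correct action counts, and (9) holds. Regularity is determined by $\mathcal B$ and the type of the window.

**Lemma 7.** *Almost surely, all but finitely many blocks are regular, and the planned distributions $\tilde q$ converge to $q^\star$.*

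*Proof.* By Lemma 3, the plans eventually agree. Consider the plan computed at the end of a late period $j$.

Let $(w,a)$ follow the chosen decomposition of $\hat q_j$. Smoothing replaces $a$ by $\tilde a=(\mathbf 1_J,a_{-J})$, where $J$ is independent of $(w,a)$ and contains each agent independently with probability $1/k$. Hence $\|\tilde q-\hat q_j\|\le2n/k$, and Lemma 5 gives $\tilde q\to q^\star$.

When $J=N$, the action $\tilde a$ is constant. Independence of $J$ and data processing therefore give

$$I=I(w;\tilde a)\le I(w;\tilde a\mid J)\le(1-k^{-n})\,C(\hat q_j).$$

We check (9) for the blocks of period $j+1$.

- If $R=0$, then $C(\hat q_j)=0$, so $I=0$.
- If $R=\infty$, then $I\le\log|\mathcal A|$, while $(\log M)/(j+1)\to\infty$.
- If $0<R<\infty$, then eventually $3\delta_k\le k^{-n}$, and (7) gives
$$I\le(1-k^{-n})(1+2\delta_k)R\le(1-\delta_k)R\le R-Rj^{-1/8}.$$
By Lemma 4, for large $j$,
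$$\frac{\log M}{j+1}-I\ge Rj^{-1/8}-j^{-1/3}\ge2(j+1)^{-1/4}.\qquad∎$$

#### Part 4: Convergence of the collective strategy

We first consider a better-informed observer. For a time $t$ in a given block, let $\mathcal G_t$ be generated by $\mathcal B$, the type of the block's window, and the baseline joint actions and switching coins of that block before time $t$. These σ-fields increase with $t$, and

$$\mathcal F_t:=\sigma(a(1),\dots,a(t-1))\subseteq\mathcal G_t.$$

Let $\beta(t)$ and $\mu(t)$ be the laws, given $\mathcal G_t$, of the baseline and the actual joint action at time $t$. Each agent switches with probability at most $1/k$, so $\|\mu(t)-\beta(t)\|\le2n/k$.

Given $\mathcal B$ and the type, the rank $\kappa$ is uniform on $[M]$ by exchangeability. In a regular block, the baseline sequence therefore has conditional law (6), and it is conditionally independent of the switching coins. So at step $\tau$ of such a block, $\beta(t)$ is the law $P_\tau$ of Lemma 6. Period $j$ has $j^2$ steps, so

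$$\mathbb E\sum_{t\text{ in regular blocks}}\|\beta(t)-\tilde q\|\le\sum_jj^2\cdot Kj^{-4}<\infty,$$

where $\tilde q$ is the distribution planned for time $t$. The summands thus tend to zero almost surely. With Lemma 7, this gives $\mu(t)\to q^\star$ almost surely.

The variables $\mathbf 1\{a(t)=a\}-\mu^a(t)$ are bounded martingale differences, so their averages tend to zero. The empirical frequencies therefore converge to $q^\star$. In particular, $q^\star$ is measurable, up to null sets, with respect to $\mathcal F_\infty=\sigma(a(1),a(2),\dots)$.

We pass to $q(t)=\mathbb E[\mu(t)\mid\mathcal F_t]$ by the argument of [2]. Put $Z_s=\sup_{t\ge s}\|\mu(t)-q^\star\|$. For $t\ge s$,

$$\|q(t)-q^\star\|\le\mathbb E[Z_s\mid\mathcal F_t]+\big\|\mathbb E[q^\star\mid\mathcal F_t]-q^\star\big\|.$$

By martingale convergence, $\limsup_t\|q(t)-q^\star\|\le\mathbb E[Z_s\mid\mathcal F_\infty]$ almost surely. Since $2\ge Z_s\downarrow0$, the right side tends to zero as $s\to\infty$. Thus $q(t)\to q^\star\in\mathrm{Opt}(R)$.

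Finally, if $R\ge R^\star$, then $v(R)=v(\infty)$, so $q^\star$ is efficient. ∎

### C. Proof of Theorem 2

Write $z^t$ and $a^t$ for the signal and action histories through time $t$. For a fixed value of $z^t$, the event that $a^{t-1}$ equals a given history is an intersection of $n$ events, the $i$th depending only on $\omega_i$. The $\omega_i$ therefore remain independent given $(z^t,a^{t-1})$, and so do the actions $a_i(t)$.

Given $a^{t-1}$, the values of $z^t$ thus index a decomposition of $q(t)$. Its information is at least $C(q(t))$.

Fix $s\ge0$ and an action history $h$ of length $s$ with positive probability. Signals after time $s$ are independent of $(z^s,a^s)$. Conditioning on $a^s=h$ and applying the chain rule as in [7], we get

$$\begin{aligned}
s\log|\operatorname{supp}\nu|+(T-s)R&\ge H(z^T\mid h)\\
&\ge\sum_{t=s+1}^TI(z^T;a(t)\mid a^{t-1},h)\\
&\ge\sum_{t=s+1}^TI(z^t;a(t)\mid a^{t-1},h)\\
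&\ge\sum_{t=s+1}^T\mathbb E[C(q(t))\mid h].
\end{aligned}\tag{10}$$

Let $Y=\liminf_tC(q(t))$. Dividing (10) by $T$ and applying Fatou's lemma gives $\mathbb E[Y\mid a^s]\le R$ for every $s$. Since $Y$ is a bounded function of the action sequence, letting $s\to\infty$ gives $Y\le R$ almost surely.

By compactness and Lemma 1, the sequence $q(t)$ therefore almost surely has a limit point $\bar q$ with $C(\bar q)\le R$. If $q(t)$ approaches $\mathrm{Eq}$, then $\bar q\in\mathrm{Eq}$, and

$$\liminf_tW(q(t))\le W(\bar q)\le v(R).$$

If $q(t)$ approaches $\mathrm{Opt}(\infty)$, then $R^\star\le C(\bar q)\le R$. This event therefore has probability zero when $R<R^\star$.

Lastly, (10) with $s=0$ gives

$$R^\star\sum_{t\le T}\Pr[q(t)\in\mathrm{Opt}(\infty)]\le TR$$

for every $T$, which proves the remaining inequality. ∎

### D. Proof of Theorem 3

Make three changes to the algorithm.

1. Delete the constraint on $C$ from $\hat F_j$. Then $\hat O_j$ is a nonempty rational polytope. Let $\hat q_j$ be its first point in a fixed enumeration of the rational distributions.
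2. In period $j+1$, divide $[0,1]$ into consecutive intervals of lengths $\hat q_j^a$. An agent's baseline action at time $t$ is its component of the joint action whose interval contains $z(t)$. There is no smoothing or block code.
3. In each test block of period $j$, switch and sample at step $\lceil jz\rceil$ instead of the first step, where $z$ is the signal immediately before the block.

The sampling time is determined by the past, and the signal and coins used at that time are fresh. Given the plans and test actions, the sampled payoffs are therefore again independent, with the polynomial means of Lemma 2. So Lemmas 2 and 3 hold. Parts (i) and (ii) of Lemma 5 then hold with $R=\infty$, by the same proof.

Almost surely, for all large $j$, we have $q^+(t)=\hat q_j$ at every step of period $j+1$ other than the sampling steps. At sampling steps, $\|q^+(t)-\hat q_j\|\le2n/k(j+1)$. Lemma 5(ii) now gives the first assertion.

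Suppose $\mathrm{Opt}(\infty)$ contains a rational point. Let $q^\star$ be the first such point in the enumeration, with agents labeled in the order of their seeds. By Lemma 5(i), eventually $q^\star\in\hat O_j$. By Lemma 5(ii), each of the finitely many earlier points is eventually outside $\hat O_j$. Hence, almost surely, $\hat q_j=q^\star$ for all large $j$, and $q^+(t)\to q^\star$.

A fixed time in period $j+1$ is a sampling step with probability at most $1/(j+1)$. It follows that $\Pr[q^+(t)=q^\star]\to1$. ∎
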